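# A Curl-Dependent Complexity Bound for Monotone Variational Inequalities in Smooth $q$-Uniformly Convex Banach Spaces, Sharp up to Logarithms in $L_p$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the number of operator values needed to reach gap $\varepsilon$ in a monotone variational inequality on a bounded closed convex subset of a smooth $q$-uniformly convex Banach space. The operator is Hölder continuous with constant $L$, and a second constant $\delta\in[0,\infty]$ measures its curl. We give an extragradient-type algorithm with Alber projections that needs only $\varepsilon$ and a bound $D$ on the size of the set. Its complexity is a weighted geometric mean of the extragradient complexities associated with $L$ and with $\delta$, plus the complexity of convex minimization. For Lipschitz operators one always has $\delta\le L$, and in 2-uniformly convex spaces the estimate $O(LD/\varepsilon)$ becomes $O(\sqrt{L\delta}\,D/\varepsilon+\sqrt{LD/\varepsilon})$. In $\ell_p$, $L_p$ and $W_p^m$, for every $1<p<\infty$, every Hölder exponent and every $\delta$, the general bound is optimal up to a logarithmic factor in the worst case over feasible sets, even among randomized methods.

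**Keywords**

variational inequality, monotone operator, curl, extragradient algorithm, Alber projection, gap function, lower complexity bound, uniformly convex Banach space

## 1. Introduction

Equilibrium problems of mechanics, game theory and optimization are often posed as monotone variational inequalities. In many of them the operator is close to a gradient. A saddle problem $\min_s\max_t f(s,t)$ leads to the operator
$$A=(\nabla_s f,\,-\nabla_t f).$$
The antisymmetric part of its Jacobian contains only the mixed derivatives of $f$, so it is small when the players interact weakly. Another example is
$$Au=-\operatorname{div}(|\nabla u|^{p-2}\nabla u)+b\cdot\nabla u,$$
where only the convection term lacks a potential. The natural space for this operator is $W_p^1$.

The basic method for such problems is the extragradient algorithm of Korpelevich [1]. Nemirovski [2] proved an $O(1/\varepsilon)$ estimate for its mirror-prox version. Later work treats Hölder operators [3] and $\ell_p$ geometry [4].

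Denysov and Semenov [5] studied Lipschitz monotone operators in 2-uniformly convex, uniformly smooth Banach spaces. For operator extrapolation, a version of the method of [6], they proved that $N$ operator values give
$$\operatorname{Gap}\le \mu LD/N.$$
Here $\mu$ is the convexity constant of the space, and $D$ bounds the Alber distance from the starting point. They also asked for a theory that includes $L_p$ and $W_p^m$ with $p>2$.

Faster methods exist when the operator has more structure.

- For gradients, the complexity in $\ell_p$ is known from [7, 8].
- If a gradient part and a monotone remainder can be evaluated separately, the gradient part can be accelerated [9, 10].
- If only the whole operator is available, spectral conditions on the Jacobian give local acceleration [11].
- The closest earlier result is due to Wang and Li [12]. For Euclidean saddle problems with coupling constant $L_{xy}$, they obtain $\sqrt{LL_{xy}}/\varepsilon+\sqrt{L/\varepsilon}$ up to logarithms. Their strongly convex–concave bound, suitably rescaled, is shown in [13] to be tight up to logarithms.

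This paper determines how the complexity depends jointly on the curl of the operator, its Hölder exponent $\nu$ and the geometry of the space. No decomposition or saddle structure is assumed. Let the space be smooth and $q$-uniformly convex, let $R$ be the size of the feasible set, and let $\delta$ be the curl defined in Section 3. Put
$$N_L=\Big(\frac{64LR^{1+\nu}}{\varepsilon}\Big)^{\frac q{1+\nu}},\quad N_\delta=\Big(\frac{40\delta R^2}{\varepsilon}\Big)^{\frac q2},\quad N_*=\min\{N_L,N_\delta\},\quad \theta=\frac{1+\nu}{1+\nu+q\nu}.\tag{1}$$
We assume throughout that $\varepsilon$ is small enough for $N_L\ge1$. The standard mirror-prox argument gives the complexity $O(N_L)$. Theorem 1 replaces it by
$$O\big(N_L^{\theta}\,(1+N_*^{1-\theta})\big).$$
The algorithm is not given $L$, $\nu$, $\delta$, $q$ or $\mu$. Theorem 2 shows that in $\ell_p$, $L_p$ and $W_p^m$, on a suitable feasible set, no method improves on this by more than a power of $\ln N_L$.

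In the setting of [5], the new bound is never worse in order, and it is better when $\delta\ll L$. When $\delta$ is comparable to $L$, the order is the same and our numerical constants are larger. For $p>2$, the two theorems show, up to logarithms, for which $\delta$ the estimate of [5] remains attainable.

Sections 2 and 3 introduce the geometry and the problem. Section 4 states the algorithms. Both complexity bounds are proved in Section 5.

## 2. Preliminaries

Let $E$ be a real smooth Banach space with dual $E^*$. We assume that $E$ is *$q$-uniformly convex* for some $q\ge2$. This means that there is $c>0$ with
$$\|x+y\|\le2-2c\|x-y\|^q\quad\text{whenever }\|x\|=\|y\|=1.$$
Taking $y=-x$ shows that $c\le1/4$. For $1<p<\infty$, the spaces $\ell_p$, $L_p$ and $W_p^m$ with their usual norms satisfy these assumptions with $q=\max\{2,p\}$ [14].

The normalized duality mapping $J:E\to E^*$ is a bijection. The Alber functional [15] is
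$$d(x,y)=\|x\|^2-2\langle Jy,x\rangle+\|y\|^2.$$
It is nonnegative and convex in $x$, and
$$d(x,y)-d(x,z)-d(z,y)=2\langle Jz-Jy,x-z\rangle.$$
The following two lemmas are standard (cf. [15]).

**Lemma 1.** For every bounded set $C\subset E$ there is $\mu>0$ such that
$$\|x-y\|^q\le\mu\,d(x,y)\quad\forall x,y\in C.\tag{2}$$
If $C$ lies in the ball of radius $r$ about the origin, one can take $\mu=(2r)^{q-2}/(2c)$.

*Proof.* Write $x=a\hat x$ and $y=b\hat y$, with unit vectors $\hat x,\hat y$ and $a,b\in[0,r]$. Put $t=\|\hat x-\hat y\|$. Since $1+\langle J\hat y,\hat x\rangle\le\|\hat x+\hat y\|\le2-2ct^q$, we have
$$d(x,y)\ge(a-b)^2+4c\,ab\,t^q\ge4c\,r^{2-q}\big(|a-b|^q+(t\min\{a,b\})^q\big).$$
It remains to use $\|x-y\|\le|a-b|+t\min\{a,b\}$. ■

For $q=2$, the constant $\mu$ of [5] is admissible in (2).

Let $C$ be nonempty, closed and convex. The Alber projection $\Pi_Cx$ is the minimizer of $d(\cdot,x)$ on $C$. A point $z\in C$ equals $\Pi_Cx$ if and only if $\langle Jz-Jx,y-z\rangle\ge0$ for all $y\in C$. Combining this with the three-point identity gives the next lemma.

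**Lemma 2.** Let $\beta>0$, $\gamma\ge0$, $g\in E^*$ and $z=\Pi_CJ^{-1}\big((\beta Jx+\gamma Ju-g)/(\beta+\gamma)\big)$. Then for all $y\in C$
$$2\langle g,z-y\rangle\le\beta\big(d(y,x)-d(z,x)\big)+\gamma\big(d(y,u)-d(z,u)\big)-(\beta+\gamma)\,d(y,z).$$

## 3. Variational inequalities

We consider the problem
$$\text{find }x\in C:\quad\langle Ax,y-x\rangle\ge0\quad\forall y\in C\tag{3}$$
under the following assumptions:

- the set $C\subset E$ is nonempty, bounded, closed and convex;
- the operator $A:C\to E^*$ is monotone, and for some $L>0$ and $\nu\in(0,1]$
$$\|Ax-Ay\|_*\le L\|x-y\|^\nu\quad\forall x,y\in C.\tag{4}$$

As in [2, 5], the accuracy of $x\in C$ is measured by
$$\operatorname{Gap}(x)=\sup_{y\in C}\langle Ay,x-y\rangle.$$

Denote the integral of $A$ along the segment from $y$ to $x$ by
$$\Phi(x,y)=\int_0^1\langle A(y+t(x-y)),x-y\rangle\,dt.$$
Then $\Phi(x,y)=-\Phi(y,x)$, and monotonicity gives $\Phi(x,y)\le\langle Ax,x-y\rangle$. The *curl* of $A$ is the least $\delta\ge0$ such that
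$$|\Phi(x,y)+\Phi(y,z)+\Phi(z,x)|\le\delta\,\|x-y\|\,\|x-z\|\quad\forall x,y,z\in C.\tag{5}$$
If there is no such number, we put $\delta=\infty$. The sum in (5) is the circulation of $A$ around a triangle. Such circulations also appear, as error terms, in [16].

**Lemma 3.** If (4) holds with $\nu=1$, then $\delta\le L$.

*Proof.* Put $h=y-x$, $h'=z-x$ and $a(s,t)=A(x+sh+th')$. Green's formula holds for Lipschitz functions, so the circulation equals, up to sign,
$$\iint_{s,t\ge0,\ s+t\le1}\big(\partial_s\langle a,h'\rangle-\partial_t\langle a,h\rangle\big)\,ds\,dt.\tag{6}$$
The integrand is at most $2L\|h\|\|h'\|$ in absolute value, and the domain has area $1/2$. ■

**Remark 1.** For a continuously differentiable operator, (6) gives $\delta\le\frac12\sup_x\|A'(x)-A'(x)^*\|$. Adding a gradient to $A$ does not change $\delta$. In particular, $\delta$ is finite for the sum of a Hölder gradient and a Lipschitz operator.

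## 4. Algorithms

The method consists of stages, each of which imitates one implicit step of size $\lambda$. For an integer $K\ge1$ and $1\le k\le K$ put
$$\tau_k=\frac4{k+3},\qquad\pi_k=\frac{2k}{K(K+1)},\qquad\sigma_k=\frac{4k(k+1)(k+2)}{K(K+1)(K+2)(K+3)},$$
$$\gamma_k=\sigma_k+\frac{\pi_k}2,\qquad\beta_0=\frac12,\qquad\beta_k=\beta_{k-1}+\gamma_k.$$
Then $\sum\pi_k=\sum\sigma_k=1$ and $\beta_K=2$.

**Algorithm 1. One stage.**

Given $u\in C$, $\lambda>0$ and $K$, set $x_0=u_0=u$.

1. For $k=1,\dots,K$ compute
$$\begin{aligned}
y_k&=(1-\tau_k)x_{k-1}+\tau_ku_{k-1},\\
z_k&=\Pi_CJ^{-1}\big((\beta_{k-1}Ju_{k-1}+\gamma_kJu-2\lambda\pi_kAy_k)/\beta_k\big),\\
x_k&=(1-\tau_k)x_{k-1}+\tau_kz_k,\\
u_k&=\Pi_CJ^{-1}\big((\beta_{k-1}Ju_{k-1}+\gamma_kJu-2\lambda\pi_kAx_k)/\beta_k\big),\\
\mathcal S_k&=4\lambda\pi_k\langle Ax_k-Ay_k,z_k-u_k\rangle-\tfrac12d(z_k,u_{k-1})-\tfrac12d(u_k,z_k).
\end{aligned}$$
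2. Return the points
$$\bar x=\sum\pi_kx_k,\qquad u^+=\Pi_CJ^{-1}\Big(Ju-\lambda\sum\pi_kAx_k\Big)$$
and the numbers
$$\mathcal S=\sum\mathcal S_k,\qquad\mathcal T=2\lambda\sum\pi_k\langle Ax_k,x_k-u^+\rangle-d(u^+,u).$$

A stage uses $2K$ operator values, all at points of $C$, and $2K+1$ projections. For $K=1$ it is an extragradient step.

The inner loop follows the accelerated extragradient schemes for minimization [17, 18], with extra damping as in [19]. We add a growing attraction to $u$. It allows the stage to be checked without function values, and it absorbs the error caused by the curl.

**Algorithm 2. Adaptive method.**

Choose $x^0\in C$, $\varepsilon>0$ and a positive $D\ge\sup_{y\in C}d(y,x^0)$. Set $u=x^0$ and $M=K=1$.

1. Run Algorithm 1 with $u$, $K$ and $\lambda=D/(M\varepsilon)$.
2. If $\mathcal T\le D/M$, accept the stage: record $\bar x$ with weight $1/M$ and set $u:=u^+$. If the recorded weights now sum to 1, return the weighted sum $\hat x$ of the recorded points and STOP. Otherwise go to step 1.
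3. If $\mathcal T>D/M$, reject the stage. If $\mathcal S>D/(2M)$, set $K:=2K$; otherwise set $M:=2M$ and $K:=1$. Go to step 1.

The acceptance test is a multi-point form of the tests in [2, 20]. Allowing a tolerance proportional to $\varepsilon$ is the idea behind universal methods [21, 3].

**Remark 2.** The sum of the recorded weights is always a multiple of the current $1/M$, so it cannot jump over 1.

## 5. Analysis

We begin with the upper bound. Its main ingredient is an estimate for a single stage.

**Lemma 4.** The output of Algorithm 1 satisfies
$$2\lambda\langle Ay,\bar x-y\rangle\le d(y,u)-d(y,u^+)+\mathcal T\quad\forall y\in C.\tag{7}$$
If $K=1$, then $\mathcal T\le\mathcal S$. If $\delta<\infty$, then for every $K$
$$\mathcal T\le\mathcal S+\sum\pi_k\Big(20\lambda\delta\|z_k-u\|^2-\frac12d(z_k,u)\Big).\tag{8}$$

*Proof.* Lemma 2 with $\beta=1$ and $\gamma=0$ gives
$$2\lambda\sum\pi_k\langle Ax_k,u^+-y\rangle\le d(y,u)-d(u^+,u)-d(y,u^+).$$
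Together with the definition of $\mathcal T$ and monotonicity, this proves (7).

Let $w\in C$. Apply Lemma 2 to $u_k$ with the test point $w$, and to $z_k$ with the test point $u_k$. Adding the results and using $\beta_k\ge\beta_{k-1}\ge1/2$, we obtain
$$4\lambda\pi_k\langle Ax_k,z_k-w\rangle\le\beta_{k-1}d(w,u_{k-1})-\beta_kd(w,u_k)+\gamma_k\big(d(w,u)-d(z_k,u)\big)+\mathcal S_k.$$
After summation over $k$, the right side is at most $2d(w,u)-\sum\gamma_kd(z_k,u)+\mathcal S$.

Choose $w=(u^++x_K)/2$. The recursion for $x_k$ gives $x_K=\sum\sigma_kz_k$. By convexity, $2d(w,u)\le d(u^+,u)+\sum\sigma_kd(z_k,u)$. Hence
$$4\lambda\sum\pi_k\langle Ax_k,z_k-w\rangle\le d(u^+,u)-\frac12\sum\pi_kd(z_k,u)+\mathcal S.\tag{9}$$

Put $B_k=\lambda\sum_{i\le k}\pi_i=\lambda\frac{k(k+1)}{K(K+1)}$. The definition of $x_k$ is equivalent to
$$2\lambda\pi_k(z_k-x_k)=B_{k-1}(x_k-x_{k-1}).\tag{10}$$
Since $2(z_k-w)=2(z_k-x_k)+(x_k-x_K)+(x_k-u^+)$, inequality (9) becomes
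$$\mathcal T+2\Gamma\le\mathcal S-\frac12\sum\pi_kd(z_k,u),\tag{11}$$
where
$$\Gamma=\sum\big(B_{k-1}\langle Ax_k,x_k-x_{k-1}\rangle+\lambda\pi_k\langle Ax_k,x_k-x_K\rangle\big).$$
For $K=1$ we have $\Gamma=0$, so $\mathcal T\le\mathcal S$.

Now let $\delta<\infty$, and put $f_k=\Phi(x_k,x_K)$. Then $\langle Ax_k,x_k-x_K\rangle\ge f_k$, and (5) gives
$$\langle Ax_k,x_k-x_{k-1}\rangle\ge\Phi(x_k,x_{k-1})\ge f_k-f_{k-1}-\delta\|x_k-x_{k-1}\|\|x_k-x_K\|.$$
The terms containing $f$ add up to $\sum(B_kf_k-B_{k-1}f_{k-1})=B_Kf_K=0$. Using (10), we get
$$\Gamma\ge-2\lambda\delta\sum\pi_k\|z_k-x_k\|\|x_k-x_K\|.$$

To estimate this sum, put
$$Z^2=\sum\pi_k\|z_k-u\|^2,\qquad X^2=\sum\pi_k\|x_k-u\|^2,\qquad Y=\|x_K-u\|.$$
By (10) and convexity,
$$(B_k+\lambda\pi_k)\|x_k-u\|^2\le B_{k-1}\|x_{k-1}-u\|^2+2\lambda\pi_k\|z_k-u\|^2.$$
Summation gives $X^2+Y^2\le2Z^2$. By the Cauchy–Schwarz and triangle inequalities,
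$$\sum\pi_k\|z_k-x_k\|\|x_k-x_K\|\le(Z+X)(X+Y)\le2(1+\sqrt2)Z^2\le5Z^2.$$
Thus $2\Gamma\ge-20\lambda\delta Z^2$, and (8) follows from (11). ■

**Theorem 1.** Let $E$ be smooth and $q$-uniformly convex, and let the assumptions of Section 3 hold. Define the quantities (1) with $R=(\mu D)^{1/q}$, where $\mu$ satisfies (2), and suppose that $N_L\ge1$. Then Algorithm 2 returns $\hat x\in C$ with $\operatorname{Gap}(\hat x)\le\varepsilon$. It uses
$$N\le N_L^\theta\big(8N_*^{1-\theta}+8q+20\big)\tag{12}$$
operator values and at most $3N/2$ projections.

*Proof.* We first establish two properties of a stage with $\lambda=D/(M\varepsilon)$. Both use the inequality $t^s\le\eta^{s-1}(\eta+t)$, valid for $t\ge0$, $\eta>0$ and $0<s\le1$.

(a) *If $K\ge(N_L/M)^\theta$, then $\mathcal S\le D/(2M)$.*

We have $x_k-y_k=\tau_k(z_k-u_{k-1})$ and $4\pi_k\tau_k^\nu\le32K^{-1-\nu}$. Put $t=d(z_k,u_{k-1})+d(u_k,z_k)$ and $\eta=D/(KM)$. By (2) and (4),
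$$\mathcal S_k\le\frac{32\lambda L}{K^{1+\nu}}(\mu t)^{\frac{1+\nu}q}-\frac t2\le\frac12\Big(\frac{N_L}{MK^{1/\theta}}\Big)^{\frac{1+\nu}q}(\eta+t)-\frac t2\le\frac\eta2.$$
Summing over $k$ proves (a).

(b) *If $K=1$ or $M\ge N_\delta$, then $\mathcal T\le\mathcal S+D/(2M)$.*

The case $K=1$ is in Lemma 4. In the other case put $t=d(z_k,u)$ and $\eta=D/M$. Then
$$20\lambda\delta\|z_k-u\|^2-\frac t2\le\frac12\Big(\frac{N_\delta}M\Big)^{2/q}(\eta+t)-\frac t2\le\frac\eta2,$$
and (8) applies.

By (b), $M$ is doubled only if $M<N_\delta$ and $K\ge2$. In that case the length $K=1$ has already been doubled at this value of $M$, so $M<N_L$ by (a). Hence $M\le\max\{1,2N_*\}\le2N_L$ throughout. By (a) again, every stage has $K\le2(N_L/M)^\theta$. In particular, the algorithm stops.

Let the accepted stages have parameters $K_i,M_i$. Since $\sum1/M_i=1$,
$$\sum K_i\le\max_iK_iM_i\le2N_L^\theta\big(1+2N_*^{1-\theta}\big).$$
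For a fixed $M$, the lengths of the rejected stages are distinct powers of two, so their sum is at most $4(N_L/M)^\theta$. The total length of all rejected stages is therefore at most
$$\frac{4N_L^\theta}{1-2^{-\theta}}\le\frac{8N_L^\theta}\theta\le(4q+8)N_L^\theta.$$
A stage of length $K$ uses $2K$ operator values and at most $3K$ projections. This proves both counts.

Finally, sum (7) over the accepted stages. For every $y\in C$ we obtain
$$\frac{2D}\varepsilon\langle Ay,\hat x-y\rangle\le d(y,x^0)+\sum\frac D{M_i}\le2D.$$
Hence $\operatorname{Gap}(\hat x)\le\varepsilon$. ■

**Corollary 1.** Let $q=2$ and $\nu=1$, as in [5], and let $\varepsilon\le64\mu LD$. Then $\delta\le L$, and Algorithm 2 uses at most
$$405\,\frac{\mu\sqrt{L\delta}\,D}{\varepsilon}+288\sqrt{\frac{\mu LD}{\varepsilon}}$$
operator values.

We turn to the lower bound. As in [8], we use a smoothed maximum that reveals one coordinate per query. As in [22], we slow down an outer chain by inserting inner chains. In our setting the whole operator must be monotone and Lipschitz from $\ell_\infty$ to $\ell_1$, and the inner coordinates must contribute no curl. The notation from here on is independent of Section 4.

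Fix integers $K,M\ge1$, put $n=KM$, and take $\ell\ge4$ with $8n\le e^\ell$. Set $\alpha=1/\ell$ and $\kappa=e^{-\ell}$, so that
$$\kappa^\alpha=1/e,\qquad n^\alpha\le e,\qquad M\kappa\le1/8.$$

The outer chain distributes at most a unit of mass among $M$ positions. Given $v\in[0,\infty)^M$, put $r_0=1$ and define $g_b$ and $r_b$ for $b=1,\dots,M$ as follows. If $r_{b-1}\le\kappa$, let $g_b=0$. Otherwise let $g_b$ be the least $g\in[0,r_{b-1}-\kappa]$ with
$$(r_{b-1}-\kappa-g)\big(r_{b-1}^\alpha-\alpha^2g^\alpha\big)\le v_b.\tag{13}$$
In both cases set $r_b=r_{b-1}-\kappa-g_b$. Note that $g_b$ depends only on $v_1,\dots,v_b$.

**Lemma 5.** We have $\sum g_b\le1$ and $r_b\le3v_b$ for $b\ge1$. Moreover, for all $v,v'\in[0,\infty)^M$,
$$\langle g(v)-g(v'),v-v'\rangle\le0,\qquad\|g(v)-g(v')\|_1\le20\ell^4\|v-v'\|_\infty.$$

*Proof.* Call $b$ active if $g_b>0$. At an active index $r_b\ge0$, which gives $\sum g_b\le1$. The second factor in (13) is at least $(1-\alpha^2)/e\ge1/3$, which gives $r_b\le3v_b$ when $r_{b-1}>\kappa$. In the other case $r_b\le0$.

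The left side of (13) decreases in $g$ at rate at least $1/3$, vanishes at the right endpoint, and is 2-Lipschitz in $r_{b-1}\in[\kappa,1]$. So $g_b$ is a Lipschitz function of $(r_{b-1},v_b)$, and hence of $v$. We may therefore differentiate almost everywhere along the segment from $v'$ to $v$. Dots denote these derivatives. Put
$$Z_b=\frac{1+\alpha}2\max\{r_b,0\}^\alpha\,\dot r_b^2.$$
Then $Z_0=0$. If $b$ is inactive, then $\dot g_b=0$ because $g_b\ge0$, and so $Z_b\le Z_{b-1}$.

Let $b$ be active, so that (13) holds with equality nearby. Write $r=r_{b-1}$, $t=r_b/r$, $s=s_b=1-t$ and $h=g_b/r$, so that $0<h\le s$. Differentiation gives
$$r^{-\alpha}\dot v_b=(1-\alpha^2h^\alpha)\dot r_b+\alpha t\dot r-\alpha^3th^{\alpha-1}\dot g_b.$$
Since $\dot g_b=\dot r-\dot r_b$, it follows that
$$-r^{-\alpha}\dot g_b\dot v_b=\frac{1+\alpha t}2(\dot r_b^2-\dot r^2)+\alpha^2h^\alpha\dot g_b\dot r+\Big(\frac{1-\alpha t}2-\alpha^2h^\alpha+\alpha^3th^{\alpha-1}\Big)\dot g_b^2.$$
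Concavity of $t^\alpha$ gives $(1+\alpha)t^\alpha\le1+\alpha t$. So the first term on the right is at least $r^{-\alpha}(Z_b-Z_{b-1})+\frac{\alpha s}2\dot r^2$. Next, since $1/s\le1+t/h$,
$$\frac{\alpha s}2\dot r^2+\alpha^2h^\alpha\dot g_b\dot r\ge-\frac{\alpha^3h^{2\alpha}}{2s}\dot g_b^2\ge-\frac{\alpha^3}2\big(1+th^{\alpha-1}\big)\dot g_b^2.$$
As $\alpha\le1/4$, the remaining coefficient of $\dot g_b^2$ is at least $\frac{\alpha^3}2(1+ts^{\alpha-1})\ge\frac{\alpha^3}2s^{\alpha-1}$. Multiply by $r^\alpha\ge1/e$ and sum over all $b$. The terms $Z_b$ telescope, and we obtain
$$-\langle\dot g,\dot v\rangle\ge\frac{\alpha^3}{2e}\sum_{b\text{ active}}s_b^{\alpha-1}\dot g_b^2.\tag{14}$$

For each active index except the last, $s_b\le\ln(r_{b-1}/r_b)$. At the last one, $r_{b-1}>\kappa$ and $s_b\le1$. Hence the sums over active indices satisfy
$$\sum s_b\le1+\ell,\qquad\sum s_b^{1-\alpha}\le M^\alpha(1+\ell)\le\tfrac54e\ell.$$
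The Cauchy–Schwarz inequality now turns (14) into $-\langle\dot g,\dot v\rangle\ge\|\dot g\|_1^2/(20\ell^4)$. Thus $\langle\dot g,\dot v\rangle\le0$ and $\|\dot g\|_1\le20\ell^4\|\dot v\|_\infty$. Integration along the segment completes the proof. ■

Next we insert the inner chains. Put
$$\Delta=\{\xi\in\mathbb R^n:1\ge\xi_1\ge\dots\ge\xi_n\ge0\},\qquad[h]=\max_{1\le b\le M}|h_{bK}|,\qquad\tau=\frac\kappa{1536K}.$$

**Lemma 6.** There is a monotone operator $G:\Delta\to\mathbb R^n$ with the following properties, where $c_0$ is an absolute constant.

1. $\|G\xi\|_1\le c_0$ and $\|G\xi-G\xi'\|_1\le c_0K\ell^4\|\xi-\xi'\|_\infty$.
2. The circulation of $G$ around a triangle with sides $h,h'$ is at most $c_0\ell^4[h][h']$ in absolute value. It is zero if $M=1$.
3. If $\xi_k\le\tau$, then $G\xi$ depends only on $\xi_1,\dots,\xi_k$, and its coordinates beyond $k$ vanish.
4. For $y=(1,\dots,1,\frac12)$ we have $\langle Gy,\xi-y\rangle>1/10$ whenever $\xi_n\le\tau$.

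*Proof.* **Construction.** For $z\in\mathbb R^K$ let
$$S(z)=\max\Big\{\langle\eta,z\rangle-\frac1{1+\alpha}\sum\eta_i^{1+\alpha}:\ \eta\ge0,\ \sum\eta_i=1\Big\}.$$
This function is convex, and $\max_iz_i-1\le S(z)\le\max_iz_i$. The subtracted function has second differential
$$\alpha\sum\eta_i^{\alpha-1}h_i^2\ge\alpha K^{-\alpha}\|h\|_1^2.$$
Hence the maximizer $\nabla S(z)$ is $e\ell$-Lipschitz from $\ell_\infty$ to $\ell_1$. By the optimality conditions, $\eta_i=0$ whenever $z_i\le z_j-1$ for some $j$. Such coordinates can be deleted without changing $S$ or the maximizer.

Fix a convex $C^2$ function $\omega$ that vanishes on $[0,\frac1{16}]$, is affine on $[\frac18,\infty)$, and has $\omega(1)=1$. Then $0\le\omega(t)\le t$ on $[0,1]$ and $\omega(\frac12)\ge\frac37$.

Put $a_0=1$ and $a_b=\xi_{bK}$. In block $b$ write $t_i=\xi_{(b-1)K+i}/a_{b-1}$, so that $1\ge t_1\ge\dots\ge t_K\ge0$. Define
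$$v_b=a_{b-1}\,\omega(t_K),\qquad w_b=\frac{a_{b-1}}{8K}\,S\Big(\big(8K(1-4t_i)-2i\big)_{i=1}^K\Big),\qquad\rho_b=v_b+w_b-\frac\kappa{48},$$
with $v_b=w_b=0$ when $a_{b-1}=0$. The functions $v_b$ and $w_b$ are perspectives of convex functions, so they are convex in $\xi$. With $g=g(v(\xi))$ and $\rho_b^+=\max\{\rho_b,0\}$, set
$$G\xi=\sum_{b=1}^M\big(-g_b\nabla v_b+48\rho_b^+\nabla\rho_b\big).\tag{15}$$

The bounds on $S$ and $\omega$ give $0\le v_b\le a_b$ and
$$a_{b-1}\big(\tfrac58-4t_K\big)\le\rho_b+\frac\kappa{48}\le a_{b-1}(1-3t_K).\tag{16}$$
By Lemma 5,
$$g_b>0\ \Longrightarrow\ g_b+\kappa\le r_{b-1}\le3a_{b-1}.\tag{17}$$
So the $b$-th summand of (15) vanishes when $a_{b-1}\le\kappa/48$. In particular, $G$ is well defined and Lipschitz on $\Delta$.

**Monotonicity.** At almost every point of $\Delta$, with dots denoting derivatives in a direction $h$,
$$G'h=-\sum\dot g_b\nabla v_b+48\sum_{\rho_b>0}\dot\rho_b\nabla\rho_b+48\sum\rho_b^+w_b''h+\sum(48\rho_b^+-g_b)\,v_b''h.\tag{18}$$
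If $g_bv_b''\ne0$, then $g_b>0$ and $t_K\le1/8$. In that case (16) and (17) give
$$\rho_b\ge\frac{a_{b-1}}8-\frac\kappa{48}\ge\frac{a_{b-1}}{16}\ge\frac{g_b}{48}.\tag{19}$$
Hence the last three sums in (18) define symmetric positive semidefinite matrices. The first sum contributes $-\langle\dot g,\dot v\rangle\ge0$ to $\langle G'h,h\rangle$, by Lemma 5. So $G$ is monotone.

**Property 1.** The perspective $a\,\varphi(\cdot/a)$ has gradient $(\varphi(t)-\langle\nabla\varphi(t),t\rangle,\nabla\varphi(t))$, and $\|\dot t\|_\infty\le2\|h\|_\infty/a$. Therefore, with absolute implied constants,
$$\|\nabla v_b\|_1+\|\nabla w_b\|_1=O(1),\qquad|\dot v_b|=O([h]),\qquad\|v_b''h\|_1+\|w_b''h\|_1=O\Big(\frac{K\ell\|h\|_\infty}{a_{b-1}}\Big).$$
By (16), $\rho_b>0$ implies $\rho_b\le a_{b-1}$, $a_{b-1}>\kappa/48$ and $a_b<a_{b-1}/3$. The sequence $(a_b)$ is nonincreasing, so there are $O(\ell)$ such blocks, and $\sum\rho_b^+\le3/2$. Together with $\sum g_b\le1$, this bounds $\|G\xi\|_1$.

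By Lemma 5, the first sum in (18) has $\ell_1$ norm $O(\ell^4[h])$. By (19), the other sums involve only blocks with $\rho_b>0$, and each such block contributes $O(K\ell\|h\|_\infty)$. This gives the Lipschitz bound.

**Property 2.** Only the first sum in (18) can be nonsymmetric. Hence, almost everywhere,
$$|\langle G'h,h'\rangle-\langle G'h',h\rangle|=\big|\langle\partial_hg,\partial_{h'}v\rangle-\langle\partial_{h'}g,\partial_hv\rangle\big|=O(\ell^4[h][h']).$$
Mollify $G$ and apply (6) to triangles in the interior of $\Delta$. The bound extends to all triangles by continuity. If $M=1$, then $g_1$ is a function of $v_1$ alone, so $G$ is a gradient.

**Property 3.** Let $k=(b-1)K+j$ with $1\le j\le K$. The summands of (15) before the $b$-th involve only coordinates below $k$. Those after it vanish, because $a_b\le\tau\le\kappa/48$.

The $b$-th summand also vanishes unless $a_{b-1}>\kappa/48$. In that case $t_i\le1/(32K)$ for all $i\ge j$, so $v_b=0$ and $\nabla v_b=0$. For $i>j$, the $j$-th argument of $S$ exceeds the $i$-th by
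$$2(i-j)-32K(t_j-t_i)\ge1.$$
So the arguments after the $j$-th can be deleted, and the claim follows.

**Property 4.** At $y$, all $\rho_b$ are negative by (16). For $b<M$ we have $v_b=1$ and $g_b=0$, while $v_M\in[\frac37,\frac12]$. Thus $r_{M-1}-\kappa=1-M\kappa\ge7/8$. The second factor in (13) is then at least $13/16$, so $r_M\le8/13$ and $g_M>1/4$. By convexity of $v_M$,
$$\langle Gy,\xi-y\rangle=-g_M\langle\nabla v_M(y),\xi-y\rangle\ge g_M\big(v_M(y)-v_M(\xi)\big)\ge\frac14\Big(\frac37-\tau\Big)>\frac1{10}.\quad■$$

In the next theorem, a *method* knows $C$ and all the parameters. It evaluates $A$ at adaptively chosen points of $C$ and then returns a point of $C$. It may use randomness, and all other computations, including projections, are free.

**Theorem 2.** Let $1<p<\infty$ and $q=\max\{2,p\}$. Let $E$ be $\ell_p$, $L_p(\Omega)$ or $W_p^m(\Omega)$, where $\Omega$ is a nonempty open subset of a Euclidean space. Let $\nu\in(0,1]$, $\delta\in[0,\infty]$ and $L,R,\varepsilon>0$ be such that $N_L\ge1$ in (1).

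Then there is a compact convex set $C$, with $0\in C\subset\{x\in E:\|x\|\le R\}$, that has the following property. Suppose that a method uses at most $N$ operator values, where
$$N+1\le c_p\,\frac{N_L^\theta\,(1+N_*^{1-\theta})}{(4+\ln N_L)^{4q}}\tag{20}$$
and $c_p>0$ depends only on $p$. Then there is a monotone operator on $C$, satisfying (4) and with curl at most $\delta$, for which the output has gap greater than $\varepsilon$ with probability at least $9/10$.

*Proof.* **Embedding.** For every $k$ there are linear maps $U:\ell_q^k\to E$ and $V:E\to\ell_q^k$ such that $VU$ is the identity, $\|U\|\le1$, and $\|V\|$ is bounded in terms of $p$. Indeed, disjointly supported unit vectors $\varphi_i$ span an isometric copy of $\ell_p^k$, and $x\mapsto(\langle J\varphi_i,x\rangle)_i$ is a left inverse of norm one. This settles $p\ge2$. For $p<2$, compose these maps with the Rademacher embedding of $\ell_2^k$ in $\ell_p^{2^k}$ and with the Rademacher projection. Both are bounded uniformly in $k$ by Khintchine's inequality.

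**The feasible set.** Put $\ell=4+\ln N_L$. Take integers $K,M\ge1$ with $n=KM\le N_L$; they are chosen below. Consider a rooted tree of depth $n$ in which every inner vertex has $H=\lceil10n/\tau\rceil$ children.

Let $\mathcal F$ be the set of nonnegative functions $f$ on the non-root vertices such that the sum of $f$ over the children of any vertex is at most its value at that vertex. The value at the root is taken to be 1. Use the norm
$$|f|=\Big(\sum_om_o|f(o)|^q\Big)^{1/q},$$
where $m_o=K$ if the depth of the vertex $o$ is divisible by $K$, and $m_o=1$ otherwise. This normed space is isometric to some $\ell_q^k$. Each level carries total mass at most 1, so $|f|^q\le2n$ on $\mathcal F$. We set
$$C=r\,U\mathcal F,\qquad r=R\,(2n)^{-1/q}.$$

**The operators.** For a path $\gamma=(\gamma_1,\dots,\gamma_n)$ descending from the root, define
$$T_\gamma x=r^{-1}\big((Vx)(\gamma_k)\big)_{k=1}^n,\qquad A_\gamma x=10\varepsilon\,T_\gamma^*\,G(T_\gamma x).$$
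The map $T_\gamma$ sends $C$ onto $\Delta$, and
$$\|T_\gamma x\|_\infty\le r^{-1}\|V\|\,\|x\|,\qquad[T_\gamma x]\le K^{-1/q}r^{-1}\|V\|\,\|x\|.$$
The operator $A_\gamma$ is monotone on $C$. Property 1 of Lemma 6 implies $\|G\xi-G\xi'\|_1\le2c_0\ell^4K^\nu\|\xi-\xi'\|_\infty^\nu$. Together with property 2, this shows that for some $c_1=c_1(p)\ge1$, the Hölder constant and the curl of $A_\gamma$ are at most
$$c_1\ell^4\,\frac{\varepsilon}{64R^{1+\nu}}\big(MK^{1/\theta}\big)^{\frac{1+\nu}q}\qquad\text{and}\qquad c_1\ell^4\,\frac{\varepsilon}{40R^2}\,M^{2/q},$$
respectively. The curl is zero if $M=1$. Put $Q=(c_1\ell^4)^q$. Then $A_\gamma$ belongs to the required class provided that
$$MK^{1/\theta}\le N_L/Q\qquad\text{and}\qquad M\le\max\{1,N_\delta/Q\}.\tag{21}$$

Take $c_p=1/(8c_1^q)$. If $N_L<Q$, the right side of (20) is less than 1, and there is nothing to prove. Otherwise choose
$$M=\big\lfloor\max\{1,N_*/Q\}\big\rfloor,\qquad K=\big\lfloor(N_L/(QM))^\theta\big\rfloor\ge1.$$
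Then (21) holds, $n\le N_L$, and
$$n\ge\frac12\Big(\frac{N_L}Q\Big)^\theta M^{1-\theta}\ge\frac{N_L^\theta(1+N_*^{1-\theta})}{8Q}\ge N+1.$$

**Hiding the path.** We may assume that the method makes exactly $n-1$ queries. Write them as $rUf_1,\dots,rUf_{n-1}$, and write the output as $rUf_n$. Fix the random bits of the method and choose $\gamma$ uniformly.

Let $\mathcal E_k$ be the event that $f_j(\gamma_j)\le\tau$ for all $j\le k$. By induction and property 3, the event $\mathcal E_{k-1}$ is determined by $\gamma_1,\dots,\gamma_{k-1}$, and on this event so is $f_k$. Given these vertices, $\gamma_k$ is uniform among $H$ children whose total $f_k$-mass is at most 1. Markov's inequality gives
$$\Pr(\mathcal E_{k-1}\setminus\mathcal E_k)\le\frac1{H\tau}\le\frac1{10n}.$$
Hence $\Pr(\mathcal E_n)\ge9/10$.

On $\mathcal E_n$, test the gap of the output at a point of $C$ that $T_\gamma$ maps to $(1,\dots,1,\frac12)$. Property 4 shows that the gap exceeds $\varepsilon$. Averaging over the random bits gives a single path $\gamma$ for which this happens with probability at least $9/10$. ■

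For sets $C$ that contain 0 and lie in the ball of radius $R$, take $x^0=0$ and $D=R^2$ in Algorithm 2. By Lemma 1, $(\mu D)^{1/q}$ is then a constant multiple of $R$. So the bounds (12) and (20) agree up to the logarithmic factor and a constant depending on $p$. Substituting (1) gives two special cases.

**Corollary 2.** Let $E$ be a space from Theorem 2. Consider the worst case over closed convex sets that contain 0 and lie in the ball of radius $R$, and over monotone operators that satisfy (4) and have curl at most $\delta$.

1. Let $p\ge2$, $\nu=1$, $\delta\le L$ and $\varepsilon\le LR^2$. Then the complexity is
$$O\bigg(\Big(\frac{LR^2}\varepsilon\Big)^{\frac p{p+2}}\bigg[1+\Big(\frac{\delta R^2}\varepsilon\Big)^{\frac{p^2}{2p+4}}\bigg]\bigg).$$
This expression is $O(LR^2/\varepsilon)$ exactly when $\delta R^2/\varepsilon=O\big((LR^2/\varepsilon)^{4/p^2}\big)$.

2. Let $\nu<1$, and fix $L$, $R$ and $0<\delta<\infty$. Then, as $\varepsilon\to0$, the complexity is
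$$O\Big(\varepsilon^{-\frac{q(2+q\nu)}{2(1+\nu+q\nu)}}\Big).$$
This exponent is strictly smaller than the mirror-prox exponent $q/(1+\nu)$.

Both bounds are optimal up to logarithmic factors.

## 6. Conclusions

For monotone Hölder operators on bounded closed convex sets in smooth $q$-uniformly convex spaces, one adaptive algorithm reaches gap $\varepsilon$ with $O(N_L^\theta(1+N_*^{1-\theta}))$ operator values. Up to an absolute constant, this contains the estimate of [5], and it improves that estimate when the curl is small. It also covers $L_p$ and $W_p^m$ with $p>2$. For all $1<p<\infty$, the bound is optimal in these spaces up to logarithms, in the worst case over feasible sets.

Two questions remain open here. The first is the exact logarithmic factor; we made no attempt to minimize the power in (20). The second concerns the feasible set. The proof of Theorem 2 uses the ordering of the coordinates along the paths of a tree, and we do not know whether the same dependence on $\delta$ holds on balls when $p>2$.
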